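# A Short Proof of Exact Recovery and Pooled Rates in Orthogonal Clustered Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Mukherjee (2026) showed that adaptive pairwise fusion of Neyman-orthogonal losses recovers a latent partition of tasks exactly, and estimates each target at the rate of its pooled cluster. We give a short, self-contained proof of this theorem under the same assumptions. The proof minimizes the objective over a small neighborhood of the truth and compares the minimizer with two explicit competitors. Curvature on the neighborhood comes from Chebyshev's inequality for one truncated random matrix. No auxiliary estimator, subgradient calculation or covering argument is needed. The theorem comes out in a slightly stronger form, and asymptotic normality and the extension to nearly homogeneous clusters follow quickly.

## 1 Introduction

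Multitask learning pools data from related problems so that each is solved more accurately. In clustered multitask learning, the tasks fall into unknown groups that share a target parameter, and one hopes to do as well as if the groups were known (Duan and Wang, 2023). Chen and Mukherjee (2026), cited below as CM, achieve this when every task also has its own infinite-dimensional nuisance. Their estimator combines the orthogonal losses of double machine learning (Chernozhukov et al., 2018) with fusion weights modeled on the adaptive lasso (Zou, 2006).

The only proof of their cluster recovery theorem that we know is their own, which takes fourteen lemmas. It introduces an oracle estimator and a penalized estimator of the cluster centers. It then uses the first-order conditions of the latter, with a specially chosen representative of each cluster, to show that it solves the full problem. The empirical Hessians are controlled by a covering argument in the style of Mei et al. (2018). Deterministic recovery theorems for fusion penalties take a related route: they solve a reduced problem for the centers and then build a subgradient certificate (Sun et al., 2021; Yagishita and Gotoh, 2020, Theorem 1; Armacki et al., 2022). Those theorems assume globally smooth losses and do not treat nuisance estimation.

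Our proof draws on other known ideas. That a large norm penalty enforces a constraint on a Lipschitz objective is the exact penalty principle (Zangwill, 1967; Clarke, 1983). Comparing a point with its clusterwise collapse appears in Ma and Huang (2017) and in Yagishita and Gotoh (2020, Theorem 2). Localizing a minimizer by convexity is standard (Hjort and Pollard, 1993). So is truncating positive semidefinite matrices to bound their sum from below (Oliveira, 2016; Mourtada, 2022). Our expansion of the score and our bounds on the weights are essentially those of CM.

**Our Contribution.** We reduce the theorem to three short lemmas. The only outside result needed beyond elementary convexity and probability is the Marcinkiewicz–Zygmund inequality.

- We analyze the estimator directly. Moving a cluster onto any one of its members proves fusion. Moving the fused cluster onto the truth proves the error bound.
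- We dispense with uniform convergence of Hessians. On a ball of suitably shrinking radius, one square-integrable random matrix lies below all the Hessians at once, and a crude upper bound is enough.
- We recover the full theorem, including growing numbers of tasks and clusters. Two tuning constants become arbitrary, one error term disappears, and the allowed growth rate of the number of tasks no longer depends on the dimension.

**Notations:** We write $\|\cdot\|$ for the Euclidean, spectral or nuisance norm, according to its argument, and $B(x,r)$ for a closed ball. The symbols $\nabla$ and $\nabla^2$ refer to the target parameter, $D_\eta$ is the Gâteaux derivative in the nuisance, $\preceq$ is the semidefinite order, and $[m]=\{1,\dots,m\}$.

## 2 Method: Adaptive Fusion of Orthogonal Losses

### 2.1 Problem Setup

Task $j\in[m]$ has a distribution $P_j$, a loss $\ell_j(\theta,\eta,z)$, a target $\theta_j^*\in\mathbb R^d$ and a nuisance $\eta_j^*$. For an unknown partition $S_1,\dots,S_K$ of $[m]$,
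$$\theta_j^*=\beta_k^*\quad(j\in S_k),\qquad \|\beta_k^*-\beta_{k'}^*\|\ge\delta>0\quad(k\ne k').$$

One half of the data of task $j$ yields a nuisance estimate $\hat\eta_j$ with values in a realization set $\mathcal T_j$. The other half is a sample $Z_{j1},\dots,Z_{jn_j}$ from $P_j$. The $Z_{ji}$ are independent of each other and of the nuisance estimates. Put
$$h_j=\hat\eta_j-\eta_j^*,\qquad m_k=|S_k|,\qquad N_k=\sum_{j\in S_k}n_j .$$
Let $n_{\min}$ and $n_{\max}$ be the smallest and largest $n_j$, and let $N_{\min}=\min_kN_k$.

### 2.2 The Two-Stage Estimator

**Stage 1.** Pilot estimates $\hat\theta_j^{\rm init}$, which may use all the data, determine the weights
$$w_{jj'}=c_w\|\hat\theta_j^{\rm init}-\hat\theta_{j'}^{\rm init}\|^{-\gamma},\qquad 
\lambda_{jj'}=\begin{cases}\varepsilon_n,&w_{jj'}\le\tau,\\ w_{jj'},&w_{jj'}>\tau,\end{cases}$$
where $c_w,\gamma,\tau>0$ and $\varepsilon_n\ge0$.

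**Stage 2.** With $f_j(\theta)=\sum_{i=1}^{n_j}\ell_j(\theta,\hat\eta_j,Z_{ji})$, the estimator $(\hat\theta_1,\dots,\hat\theta_m)$ minimizes
$$Q(\theta_1,\dots,\theta_m)=\sum_{j}f_j(\theta_j)+\sum_{j'<j}\lambda_{jj'}\|\theta_j-\theta_{j'}\|.$$
If two pilots coincide, their weight is infinite, and we set $\infty\cdot0=0$. The pooled loss of cluster $k$ is $F_k=\sum_{j\in S_k}f_j$.

## 3 Theoretical Analysis

We work under the three assumptions of CM. In the first, $Z\sim P_j$.

**Assumption 1 (Loss regularity).** Each $\ell_j(\cdot,\eta,z)$ is convex for $\eta\in B(\eta_j^*,M)$. The following hold for all $j$, with positive constants and exponents $r_1,r_2>2$.

1. On $B(\theta_j^*,M)$, the matrix $H_j(\theta)=\mathbb E\nabla^2\ell_j(\theta,\eta_j^*,Z)$ satisfies $\rho I\preceq H_j(\theta)\preceq\kappa I$.
2. The score $\psi_j(Z)=\nabla\ell_j(\theta_j^*,\eta_j^*,Z)$ is centered, and $\mathbb E\|\psi_j(Z)\|^{r_1}\le\sigma_1$.
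3. For unit vectors $v$ and $\theta\in B(\theta_j^*,M)$, $\ \mathbb E|v^\top(\nabla^2\ell_j(\theta,\eta_j^*,Z)-H_j(\theta))v|^{r_2}\le\sigma_2$.
4. There is a function $L_j$ with $\mathbb EL_j(Z)\le\sigma_3$ such that, on $B(\theta_j^*,M)\times B(\eta_j^*,M)$,
$$\|\nabla^2\ell_j(\theta,\eta,z)-\nabla^2\ell_j(\theta',\eta',z)\|\le L_j(z)\,(\|\theta-\theta'\|+\|\eta-\eta'\|).$$
5. If $\eta_j^*+h\in\mathcal T_j$, then $\mathbb E\,D_\eta\nabla\ell_j(\theta_j^*,\eta_j^*,Z)[h]=0$.
6. For such $h$ and $\bar\eta=\eta_j^*+uh$ with $u\in[0,1]$,
$$\mathbb E\|D_\eta\nabla\ell_j(\theta_j^*,\bar\eta,Z)[h]\|^2\le\sigma_5\|h\|^2,\qquad \mathbb E\|D^2_\eta\nabla\ell_j(\theta_j^*,\bar\eta,Z)[h,h]\|\le\sigma_5\|h\|^2 .$$

**Assumption 2 (Nuisance rate).** For all $j$, $\mathbb E\|h_j\|^2\le\sigma_4s(n_j)^{-2}$, where $s(n)=\omega(n^{1/4})$ and $s(n)\le c_sn^{1/2}$.

**Assumption 3 (Pilot consistency).** There is $\alpha\in(0,1/2]$ such that, for each $x>0$, we have $\max_jn_j^\alpha\|\hat\theta_j^{\rm init}-\theta_j^*\|<x$ with probability at least $1-p_x(n_{\min})$, where $p_x(n)\downarrow0$.

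**Discussion of assumptions.** As in CM's proof, the rate $s$ is nondecreasing, derivatives commute with expectations, and items 5 and 6 apply at $h=h_j$. If $\hat\eta_j\in\mathcal T_j$ holds for all $j$ only with probability $1-q$, reset $\hat\eta_j$ to $\eta_j^*$ off $\mathcal T_j$ and subtract $q$ from the probabilities below.

Throughout, $c$ and $C$ are positive constants that depend only on $d$, $\delta$ and the fixed constants in the assumptions and tuning conditions. They do not depend on $m$, $K$, $t$ or the sample sizes. The value of $C$ may change from line to line.

**Theorem 1 (Cluster recovery).** *Let Assumptions 1–3 hold. Fix any $c_0,c_1>0$ and $\zeta<1/2$, put $c_2=c_w(\delta/2)^{-\gamma}$, and suppose that*
$$\text{(i) } n_{\min}^{\alpha\gamma}\ge c_0n_{\max},\qquad \text{(ii) } \varepsilon_n\le c_1m^{-2}N_{\min}^\zeta,\qquad \text{(iii) } c_2<\tau<c_2n_{\min}^{\alpha\gamma}.$$
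*There are $c,C>0$ with the following property. For $1<t<a(n_{\min}):=c\,s(n_{\min})/m$, with probability at least $1-t^{-1}-p_{\delta/4}(n_{\min})$, the function $Q$ has a unique minimizer, and it satisfies:*

1. ***Exact clustering:*** *$\hat\theta_j=\hat\theta_{j'}$ if and only if $j$ and $j'$ lie in the same cluster.*
2. ***Oracle rate:*** *for all $k$ and all $j\in S_k$,*
$$\|\hat\theta_j-\theta_j^*\|\le C\,(K^{1/r_1}+b_{k,n})\,N_k^{-1/2}\,t,\qquad b_{k,n}=Km_k^{1/2}\max_{j\in S_k}n_j^{1/2}s(n_j)^{-2}.$$

If $n_{\min}=\omega(m^4)$, then $a(n_{\min})\to\infty$. In that case the error is $O_P(N_k^{-1/2})$ for fixed $K$ and bounded $b_{k,n}$.

Theorem 1 contains the cluster recovery theorem of CM. Their proof uses the same $c_2$ and particular values of $c_0$ and $c_1$. Their bound has an additional term $\tilde CN_k^{\zeta-1}$. Their upper limit on $t$ is an unspecified constant times
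$$m^{-1}\min\big\{n_{\min}^{r_2/(2(r_2+d))},\,s(n_{\min})\big\}.$$

For inference, define
$$\Psi_k=\frac1{N_k}\sum_{j\in S_k}n_jH_j(\theta_j^*),\qquad \Omega_k=\frac1{N_k}\sum_{j\in S_k}n_j\,\mathbb E[\psi_j\psi_j^\top].$$

**Theorem 2 (Asymptotic normality).** *In the setting of Theorem 1, let $a(n_{\min})\to\infty$ and $b_{k,n}/K\to0$. Then, for $j\in S_k$,*
$$\sqrt{N_k}\,(\hat\theta_j-\theta_j^*)=-\Psi_k^{-1}N_k^{-1/2}\sum_{l\in S_k}\sum_{i=1}^{n_l}\psi_l(Z_{li})+o_P(1).$$
*Along any sequence on which $\Psi_k\to\Psi$ and $\Omega_k\to\Omega$, the limit law is $\mathcal N(0,\Psi^{-1}\Omega\Psi^{-1})$.*

**Near-homogeneous clusters.** CM also treat targets that are only close to their center. Suppose that $\|\theta_j^*-\beta_k^*\|\le\xi_k\le c_\xi n_{\min}^{-1/2}$ for $j\in S_k$, and put $\Delta_n=\frac\delta2n_{\min}^{-\alpha}+2\max_k\xi_k$.

**Theorem 3.** *In this model, replace (iii) by the conditions $\Delta_n<\delta/2$ and $c_w(\delta-\Delta_n)^{-\gamma}<\tau<c_w\Delta_n^{-\gamma}$. Then Theorem 1 holds with $C\xi_k$ added to the error bound. If also $\xi_k=o(N_k^{-1/2})$, then Theorem 2 holds.*

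These conditions follow from the requirement $c_2<\tau<c_w\Delta_n^{-\gamma}$ under which CM prove their extension.

## 4 Conclusion

Exact recovery by adaptive fusion rests on three local facts. The weights within a cluster exceed the slopes of the losses, the pooled loss is curved, and the pooled score is small. None of these requires a uniform approximation of the Hessian. As in CM, the dimension $d$ and the separation $\delta$ are fixed, and we have not optimized the dependence on them.

## Appendix A. Roadmap of the proof

Lemma 1 turns bounds on slope, curvature and score into fusion and an error bound. Lemma 2 controls the score, and Lemma 3 controls slope and curvature. Appendix D.1 combines them and completes the proof of Theorem 1. Appendices D.2 and E prove Theorems 2 and 3.

We work at the radius $R=s(n_{\min})^{-1/2}$. By Assumption 2,
$$s(n_j)^{-1}\le R^2\qquad\text{and}\qquad n_j^{-1/2}\le c_sR^2\qquad\text{for all } j. \tag{1}$$

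We use the inequality of Marcinkiewicz and Zygmund (1937) in the following form. For independent centered real variables $X_1,\dots,X_N$ and $p\ge2$,
$$\mathbb E\Big|\sum_iX_i\Big|^p\le C_pN^{p/2-1}\sum_i\mathbb E|X_i|^p. \tag{2}$$

## Appendix B. Deterministic analysis

**Lemma 1.** *Let $r>0$ and $B_k=B(\beta_k^*,r)$. For $j\in S_k$, let $f_j$ be convex on $\mathbb R^d$ and $C^2$ on $B_k$. Suppose that weights between different clusters equal $\varepsilon_n$, and that for every $k$:*

- *(a) $\max_{B_k}\|\nabla f_j\|+m\varepsilon_n<\lambda_{jj'}$ for all distinct $j,j'\in S_k$;*
- *(b) $\nabla^2F_k\succeq\frac\rho2N_kI$ on $B_k$;*
- *(c) $e_k:=\dfrac{4}{\rho N_k}\big(\|\nabla F_k(\beta_k^*)\|+m^2\varepsilon_n\big)<r$.*

*Then $Q$ has a unique minimizer. It takes a common value $\hat\beta_k$ on each $S_k$, and*
$$\|\hat\beta_k-\beta_k^*\|\le e_k,\qquad \|\nabla F_k(\hat\beta_k)\|\le m^2\varepsilon_n .$$

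*Proof.* Let $D$ be the compact set of all $(\theta_1,\dots,\theta_m)$ with $\theta_j\in B_k$ whenever $j\in S_k$. The function $Q$ is convex, lower semicontinuous, and finite at points that are constant on clusters. It therefore attains a finite minimum over $D$. Let $\theta$ be any point where it does so.

*Move a cluster onto one of its members.* Fix $k$ and $j_0\in S_k$, and replace every $\theta_j$ with $j\in S_k$ by $\theta_{j_0}$. The new point lies in $D$. The penalty within $S_k$, which was at least $\sum_{j\in S_k\setminus\{j_0\}}\lambda_{jj_0}\|\theta_j-\theta_{j_0}\|$, becomes zero. The rest of $Q$ increases by at most
$$\sum_{j\in S_k\setminus\{j_0\}}\Big(\max_{B_k}\|\nabla f_j\|+m\varepsilon_n\Big)\|\theta_j-\theta_{j_0}\| .$$
By (a), $Q$ strictly decreases unless nothing has moved. So $\theta$ takes a common value $\hat\beta_k$ on $S_k$.

*Move the cluster onto the truth.* At most $m^2$ pairs join $S_k$ to other clusters. Replacing $\hat\beta_k$ by any $\beta\in B_k$ therefore gives, by minimality,
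$$F_k(\hat\beta_k)-F_k(\beta)\le m^2\varepsilon_n\|\hat\beta_k-\beta\|. \tag{3}$$
Take $\beta=\beta_k^*$ and write $x=\|\hat\beta_k-\beta_k^*\|$. By (b), the left side is at least $\frac\rho4N_kx^2-\|\nabla F_k(\beta_k^*)\|\,x$. Hence $x\le e_k<r$.

*Remove the constraint.* Every minimizer over $D$ is thus interior to $D$, and so is a global minimizer by convexity. No global minimizer lies outside $D$, since the segment joining it to $\theta$ would contain a minimizer on the boundary of $D$. By (b), $Q$ is strictly convex on the set of points of $D$ that are constant on clusters, which gives uniqueness. Finally, put $\beta=\hat\beta_k-u\nabla F_k(\hat\beta_k)$ in (3), divide by $u$, and let $u\downarrow0$ to obtain the gradient bound. ∎

## Appendix C. High-probability bounds

Assumptions 1 and 2 are in force. For nonempty $S\subseteq[m]$, put
$$G_S=\sum_{j\in S}\nabla f_j(\theta_j^*),\qquad U_S=\sum_{j\in S}\sum_{i=1}^{n_j}\psi_j(Z_{ji}),\qquad N_S=\sum_{j\in S}n_j,\qquad V_S=\sum_{j\in S}\frac{n_j}{s(n_j)^{2}}.$$

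**Lemma 2 (Score).** *We have $\mathbb E\|U_S\|^{r_1}\le CN_S^{r_1/2}$ and $\mathbb E\|G_S-U_S\|\le CV_S$. Consequently, for $x>0$,*
$$\Pr(\|G_S\|>x)\le C\big(N_S^{1/2}/x\big)^{r_1}+CV_S/x. \tag{4}$$

*Proof.* The first bound follows from Assumption 1(2) and inequality (2), applied to each coordinate. By Taylor's formula, observation $Z_{ji}$ contributes to $G_S-U_S$ the vector
$$D_\eta\nabla\ell_j(\theta_j^*,\eta_j^*,Z_{ji})[h_j]+\int_0^1(1-u)\,D_\eta^2\nabla\ell_j(\theta_j^*,\eta_j^*+uh_j,Z_{ji})[h_j,h_j]\,du .$$
Condition on the nuisance estimates and use Assumption 1(5)–(6). The first terms are independent and centered, with second moments at most $\sigma_5\|h_j\|^2$. Each integral has expected norm at most $\sigma_5\|h_j\|^2/2$. Assumption 2 now gives
$$\mathbb E\|G_S-U_S\|\le(\sigma_4\sigma_5V_S)^{1/2}+\sigma_4\sigma_5V_S/2 .$$
This is at most $CV_S$ because $V_S\ge c_s^{-2}$. Markov's inequality, applied to $U_S$ and to $G_S-U_S$ at level $x/2$, gives (4). ∎

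**Lemma 3 (Slope and curvature).** *Let $\nu>0$ and $R\le\min\{1,M,\rho/(8\sigma_3)\}$. For each $j$ there is an event $\mathcal E_j$, of probability at least $1-C_\nu R^2$, on which $\|h_j\|\le R$, the function $f_j$ is convex, $\|\nabla f_j(\theta_j^*)\|\le\nu Rn_j$, and*
$$\nabla^2f_j\succeq\tfrac\rho2n_jI\quad\text{and}\quad\|\nabla f_j\|\le2\nu n_j\qquad\text{on }B(\theta_j^*,R).$$
*Here $C_\nu$ is a constant that also depends on $\nu$.*

*Proof.* Define
$$A_j(z)=\nabla^2\ell_j(\theta_j^*,\eta_j^*,z),\qquad W_j=A_j-\min\{2RL_j,\|A_j\|\}\,I .$$
For all $\theta\in B(\theta_j^*,R)$ and $\eta\in B(\eta_j^*,R)$,
$$W_j(z)\preceq\nabla^2\ell_j(\theta,\eta,z)\preceq\big(\|A_j(z)\|+2RL_j(z)\big)I. \tag{5}$$
Indeed, Assumption 1(4) gives the upper bound, and also the lower bound when the minimum is $2RL_j$. Otherwise $W_j\preceq0$, and the lower bound holds by convexity of the loss.

Since $A_j\succeq0$, we have $\|W_j\|\le\|A_j\|\le\operatorname{tr}A_j$. Assumption 1(1) and 1(3), applied to the coordinate vectors, then give $\mathbb E\|W_j\|^2\le\mathbb E\|A_j\|^2\le C$. Also $\mathbb EW_j\succeq(\rho-2R\sigma_3)I\succeq\frac34\rho I$.

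Let a bar denote the average over $Z_{j1},\dots,Z_{jn_j}$. Let $\mathcal E_j$ be the event that the following five conditions hold.

| Condition | Failure probability is at most | Reason |
|---|---|---|
| $\lVert h_j\rVert\le R$ | $\sigma_4s(n_j)^{-2}R^{-2}$ | Markov, second moment |
| $\lVert\overline{W_j}-\mathbb EW_j\rVert\le\rho/4$ | $C/n_j$ | Chebyshev, entrywise |
| $\overline{\lVert A_j\rVert}\le\nu/(2R)$ | $CR^2/\nu^2$ | Markov, second moment |
| $\overline{L_j}\le\nu/(4R^2)$ | $4\sigma_3R^2/\nu$ | Markov, first moment |
| $\lVert\nabla f_j(\theta_j^*)\rVert\le\nu Rn_j$ | $C(\nu Rn_j^{1/2})^{-r_1}+Cs(n_j)^{-2}/(\nu R)$ | (4) with $S=\{j\}$ |

By (1), $R\le1$ and $r_1>2$, each of these probabilities is at most a constant times $R^2$.

On $\mathcal E_j$, the first condition makes $f_j$ convex and allows $\eta=\hat\eta_j$ in (5). Summing (5) over the sample and using the next three conditions gives
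$$\tfrac\rho2n_jI\preceq\nabla^2f_j\preceq(\nu n_j/R)\,I\qquad\text{on }B(\theta_j^*,R).$$
With the last condition, $\|\nabla f_j\|\le\nu Rn_j+R\cdot\nu n_j/R\le2\nu n_j$ on this ball. ∎

## Appendix D. Proof of main results

### D.1 Proof of Theorem 1

Set $\nu=\min\{c_0c_2/3,\ \rho/32\}$. Choose $c$ so small that
$$C_\nu c\le\tfrac12,\qquad \sqrt c\le\min\Big\{1,\ M,\ \frac{\rho}{8\sigma_3},\ \frac\delta2,\ \frac{\nu}{c_1c_s}\Big\}.$$
The condition $t<a(n_{\min})$ says that $mR^2<c/t$, and in particular $R<\sqrt c$. Let $\mathcal E$ be the event that all the $\mathcal E_j$ hold and every pilot error is less than $\frac\delta4n_{\min}^{-\alpha}$. By Lemma 3 and Assumption 3,
$$\Pr(\mathcal E^c)\le C_\nu mR^2+p_{\delta/4}(n_{\min})\le\frac1{2t}+p_{\delta/4}(n_{\min}). \tag{6}$$

**Weights.** Work on $\mathcal E$. Pilots from different clusters are more than $\delta/2$ apart, so $w_{jj'}<c_2<\tau$ and $\lambda_{jj'}=\varepsilon_n$. Pilots from the same cluster are less than $\frac\delta2n_{\min}^{-\alpha}$ apart, so $w_{jj'}>c_2n_{\min}^{\alpha\gamma}>\tau$. For these pairs, (i) gives $\lambda_{jj'}>c_0c_2n_{\max}\ge3\nu n_{\max}$. Moreover, by (ii) and (1),
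$$m^2\varepsilon_n\le c_1N_k^{1/2}\le c_1c_sR^2N_k\le\nu RN_k\qquad\text{for all }k. \tag{7}$$

**Exact clustering.** We check the conditions of Lemma 1 with $r=R$, using Lemma 3.

- Since $N_k\le mn_{\max}$, (7) gives $m\varepsilon_n\le\nu n_{\max}$. With $\|\nabla f_j\|\le2\nu n_j$, this proves (a).
- Summing the curvature bounds over $S_k$ proves (b).
- Summing the score bounds gives $\|\nabla F_k(\beta_k^*)\|\le\nu RN_k$. With (7), $e_k\le8\nu R/\rho<R$, which is (c).

So the minimizer is unique and is constant on each cluster. The values $\hat\beta_k$ are distinct because $\|\hat\beta_k-\beta_k^*\|<R<\delta/2$.

**Oracle rate.** Since $\nabla F_k(\beta_k^*)=G_{S_k}$, Lemma 1 and (7) give, on $\mathcal E$,
$$\|\hat\theta_j-\theta_j^*\|\le\frac4{\rho N_k}\big(\|G_{S_k}\|+c_1N_k^{1/2}\big)\qquad(j\in S_k). \tag{8}$$
By Cauchy–Schwarz, $\sum_{j\in S_k}n_j^{1/2}\le(m_kN_k)^{1/2}$, and therefore
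$$V_{S_k}\le b_{k,n}N_k^{1/2}/K. \tag{9}$$
Apply (4) at $x_k=C_*t\,(K^{1/r_1}+b_{k,n})N_k^{1/2}$. For a large enough constant $C_*$,
$$\Pr(\|G_{S_k}\|>x_k)\le\frac{C}{K(C_*t)^{r_1}}+\frac{C}{KC_*t}\le\frac1{2Kt}.$$
By (6) and a union bound over $k$, with probability at least $1-t^{-1}-p_{\delta/4}(n_{\min})$ the event $\mathcal E$ holds and $\|G_{S_k}\|\le x_k$ for every $k$. Substituting in (8) proves the rate, where the term containing $c_1$ is absorbed because $K^{1/r_1}t\ge1$. ∎

### D.2 Proof of Theorem 2

Now $mR^2\to0$ and $n_{\min}\to\infty$, so $\Pr(\mathcal E)\to1$ by (6). On $\mathcal E$,
$$\nabla F_k(\hat\beta_k)=\nabla F_k(\beta_k^*)+N_k\hat\Psi\,(\hat\beta_k-\beta_k^*),\qquad \hat\Psi=\frac1{N_k}\int_0^1\nabla^2F_k\big(\beta_k^*+u(\hat\beta_k-\beta_k^*)\big)\,du. \tag{10}$$
For each $j\in S_k$, the segment of integration lies in $B(\theta_j^*,R)$, and $\|h_j\|\le R$. Assumption 1(4) therefore gives
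$$\|\hat\Psi-\Psi_k\|\le\Big\|\frac1{N_k}\sum_{j\in S_k}\sum_{i}\big(A_j(Z_{ji})-\mathbb EA_j\big)\Big\|+\frac{2R}{N_k}\sum_{j\in S_k}\sum_iL_j(Z_{ji}).$$
The right side has expectation $O(N_k^{-1/2}+R)$. Hence $\hat\Psi=\Psi_k+o_P(1)$, and $\Psi_k\succeq\rho I$.

By Lemma 1 and (ii), the left side of (10) has norm at most $m^2\varepsilon_n=o(N_k^{1/2})$. By Lemma 2 and (9), $\nabla F_k(\beta_k^*)=U_{S_k}+o_P(N_k^{1/2})$ and $U_{S_k}=O_P(N_k^{1/2})$. Solving (10) gives the stated expansion. Lyapunov's central limit theorem applies to $N_k^{-1/2}U_{S_k}$, because the $r_1$-th moments of its summands total at most $\sigma_1N_k^{1-r_1/2}\to0$. ∎

## Appendix E. Extension to within-cluster heterogeneity

*Proof of Theorem 3.* Lemmas 1–3 do not use the equality $\theta_j^*=\beta_k^*$. We make three changes in Appendix D.

**Weights.** On the pilot event, pilots in the same cluster are less than $\Delta_n$ apart, and pilots in different clusters are more than $\delta-\Delta_n$ apart. Weights between clusters therefore equal $\varepsilon_n$. Since $\alpha\le1/2$, weights within a cluster exceed
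$$c_w\Delta_n^{-\gamma}\ge c_2'\,n_{\min}^{\alpha\gamma},\qquad c_2'=c_w(\delta/2+2c_\xi)^{-\gamma}.$$
Use $c_2'$ in place of $c_2$ in the definition of $\nu$.

**Score at the center.** By (1), $\xi_k\le c_\xi c_sR^2$, so $\xi_k\le R/2$ once $c$ is small. For $j\in S_k$, add to $\mathcal E_j$ the conditions
$$\overline{\|A_j\|}\le\mathbb E\|A_j\|+1,\qquad(\xi_k+\|h_j\|)\,\overline{L_j}\le1 .$$
By Chebyshev's inequality, the first fails with probability at most $C/n_j$. By Markov's inequality and the independence of $h_j$ from the sample, the second fails with probability at most $(\xi_k+\sigma_4^{1/2}R^2)\sigma_3$. Both bounds are $O(R^2)$, so only the value of $C_\nu$ changes.

Under these conditions, Assumption 1(4) gives $\|\nabla^2f_j\|\le Cn_j$ on the segment from $\theta_j^*$ to $\beta_k^*$. Hence, on $\mathcal E$,
$$\|\nabla F_k(\beta_k^*)-G_{S_k}\|\le CN_k\xi_k. \tag{11}$$
The constant here does not depend on $c$, so after decreasing $c$ the right side is at most $\nu RN_k$.

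**Radius.** Apply Lemma 1 with $r=R/2$. Conditions (a) and (b) hold as before, because $B(\beta_k^*,R/2)\subseteq B(\theta_j^*,R)$ for $j\in S_k$. Condition (c) holds because $e_k\le12\nu R/\rho<R/2$. Exact clustering follows.

By (11) and $\|\theta_j^*-\beta_k^*\|\le\xi_k$, inequality (8) holds with $C\xi_k$ added, which gives the rate. If $\xi_k=o(N_k^{-1/2})$, then the right side of (11) is $o(N_k^{1/2})$ and $\sqrt{N_k}\,\|\theta_j^*-\beta_k^*\|\to0$. The argument of Appendix D.2 then gives the same expansion and the same limit. ∎
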